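# A SHORT PROOF OF THE MEAN SQUARE EXPANSION FOR RATIOS OF DENSITY DERIVATIVE ESTIMATORS UNDER DECAYING PREDICTABLE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A self-contained proof is given of the Koshkin–Vasil'iev theorem on regularized ratios of kernel estimators of density derivatives. The observations are i.i.d. innovations with a smooth density, shifted by a predictable noise that decays fast enough on average. The rate of the error moments and the main part of the mean square error follow from one martingale expansion and one pointwise inequality. The printed theorem needs corrections: two constants are amended, and three tacit conditions (on the filtration, the mixed moments of the kernel and the regularization parameter) are made explicit. Examples show that these corrections cannot be omitted.

**Keywords:** Non-parametric identification, ratio estimation, density derivatives, mean square convergence, martingales.

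## 1. INTRODUCTION

Ratios of partial derivatives of a probability density function (p.d.f.) occur in empirical Bayes estimation, nonlinear filtering and adaptive control. In dynamic models the variables whose density is wanted are usually seen only through prediction errors, which are dependent. Moreover, a quotient of two kernel estimators may have no finite moments, so it has to be regularized.

The main result of Koshkin and Vasil'iev (2002), cited below as KV, is their Theorem 3. It gives the rate of the error moments of such a regularized quotient and the main part of its mean square error (MSE); see also Vasil'ev and Koshkin (2000). KV deduce it from two results stated there without proof:

— asymptotics of the bias, covariances and higher moments of the derivative estimators (their Theorem 1), see Koshkin and Vasil'iev (1998);

— a general theorem of Koshkin (1999) on moments of regularized smooth functions of statistics (their Theorem 2).

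Among later papers, Vasiliev (2014) obtains $L_m$ bounds for a different, truncated, ratio estimator. Monteiro and Oliveira (2026) bound the MSE of a kernel estimator of the logarithmic derivative from independent data.

In this paper the theorem is proved directly, with neither auxiliary result and with no martingale moment inequality of Burkholder or Rosenthal type. Three observations make the proof short.

— To first order, the error of the ratio is a single scalar kernel statistic. Hence no covariances are needed, and it does not matter which derivative has the higher order.

— The noise changes the conditional mean and variance of each normalized summand at most linearly. Hence it enters only through its average size.

— One formula for the sum of the conditional variances gives both the variance constant and the higher moments.

The tools themselves are classical. The linearization is that of ratio estimators in sampling theory (Cochran, 1977). Treating separately the event where a statistic is far from its limit goes back at least to Cramér (1946). Martingale decompositions are standard for residual-based kernel estimators, see for example Hilgert and Portier (2012). The exponential supermartingale is of the kind used by Freedman (1975), and the Lemma is an inequality of Landau–Kolmogorov type. The comparison above is with the derivation laid out in KV; the full texts of the 1998–2000 journal papers were not available to the present author.

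Taken literally, Theorem 3 of KV is false, and what is proved here is its corrected form. The corrections are listed in Remark 2 and justified in Section 5. All other hypotheses are kept or weakened, and the whole range of parameters is covered.

## 2. PROBLEM SETTING

Let $\{\mathcal F_n,\ n\ge0\}$ be a filtration. The observations are
$$z_n=\varepsilon_n+g_{\lambda,n-1}\in R^s,\qquad n\ge1 .$$
Here $\varepsilon_n$ is $\mathcal F_n$-measurable, is independent of $\mathcal F_{n-1}$ and has p.d.f. $f$. The noise $g_{\lambda,n-1}$ is $\mathcal F_{n-1}$-measurable, and $\lambda\in\mathcal A$ is a nuisance parameter. For a kernel $K$ and a bandwidth $h=h_N>0$ put
$$\hat f(x)=\frac1{Nh^s}\sum_{n=1}^N K\Big(\frac{x-z_n}{h}\Big).$$

The usual multi-index notation $\partial^c,\ u^c,\ c!,\ |c|$ is used. Fix multi-indices $a,b$ of orders $\alpha,\beta$, put $\varpi=\max(\alpha,\beta)$, and fix a point $t$ with $\partial^bf(t)\ne0$. The ratio and its estimators are
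$$T=\frac{\partial^af(t)}{\partial^bf(t)},\qquad T_N=\frac{\partial^a\hat f(t)}{\partial^b\hat f(t)},\qquad \tilde T_N=\frac{T_N}{(1+\delta_N|T_N|^q)^\rho},\tag{1}$$
where $\delta_N,q,\rho>0$ and $\rho q\ge1$. If $\partial^b\hat f(t)=0$, set $T_N=0$.

Let $\nu\ge2$ be even, let $M_\lambda$ denote expectation and $\chi$ an indicator, and put
$$\|\xi\|_p=(M_\lambda|\xi|^p)^{1/p},\qquad \bar g_N=\frac1N\sum_{n=1}^N\|g_{\lambda,n-1}\|,$$
$$\sigma_N^2(d)=\frac1{Nh^{s+2d}},\qquad v_N^2(d)=h^{2\nu}+\sigma_N^2(d).$$
Write $h\in\mathcal H_1(d)$ if $h_N\to0$ and $\sigma_N(d)\to0$.

**Definition 1.** $f\in\mathcal N_1(\varpi)$ if $f$ is $\varpi+\nu$ times differentiable on $R^s$ and, for some $\mathcal L>0$ and $0<\gamma\le1$,
$$|\partial^cf(y)-\partial^cf(t)|\le\mathcal L\|y-t\|^\gamma,\qquad y\in R^s,\quad |c|=\varpi+\nu .$$
This is required only at the fixed point $t$.

**Definition 2.** $K\in\mathcal K_\nu(\varpi)$ if $K$ has compact support, is $\varpi$ times continuously differentiable, and
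$$\int K(u)\,du=1,\qquad \int u^cK(u)\,du=0\quad\text{for }1\le|c|<\nu .$$

**Definition 3.** $g(\mathcal A)\in G_0(m,d)$ if $\sup_{\mathcal A}\|\bar g_N\|_{2m}=o(v_N(d))$.

The class $G(m,m_2,d)$ of KV requires
$$\sup_{\mathcal A}\frac1N\sum_{n=1}^NM_\lambda\|g_{\lambda,n-1}\|^{p}=o(\sigma_N^{2m}(d))$$
for both $p=2m$ and $p=2mm_2$. By Jensen's inequality the first of these conditions already implies $g(\mathcal A)\in G_0(m,d)$.

In the proofs $N$ is sufficiently large. The constants $C$ and the bounds implied by $O$ and $o$ are non-random and uniform in $n\le N$ and $\lambda\in\mathcal A$.

## 3. PROPERTIES OF $D\hat f(t)$

The following estimate controls the effect of a shift of any size.

**Lemma.** If $f\in\mathcal N_1(\varpi)$, then for $|c|\le\varpi$, $\|y\|\le1$ and all $x\in R^s$
$$|\partial^cf(t+y+x)-\partial^cf(t+y)|\le C\|x\|.\tag{2}$$

*Proof.* The derivatives of order $r=\varpi+\nu$ at $t+x$ are $O(1+\|x\|)$. So on the ball $\|u\|\le1$ the function $f(t+x+u)$ differs from its Taylor polynomial $\sum_{|c|<r}\partial^cf(t+x)u^c/c!$ by $O(1+\|x\|)$. As $f$ is a density, the $L_1$ norm of this polynomial on the ball is $O(1+\|x\|)$. All norms on the polynomials of degree less than $r$ are equivalent, so
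$$|\partial^cf(t+x)|\le C(1+\|x\|),\qquad |c|<r .$$
This gives (2) directly for $\|x\|>1$, and by the mean value theorem for $\|x\|\le1$. ∎

For an operator $D=\sum_{|c|\le d}p_c\partial^c$ with constant coefficients put
$$L_d(D)=\int\Big(\sum_{|c|=d}p_c\,\partial^cK(u)\Big)^2du,\qquad \omega(D)=\sum_{|c|=\nu}\frac{\partial^cDf(t)}{c!}\int u^cK(u)\,du .$$

**Theorem 1.** Let $0\le d\le\varpi$ and $m\ge1$ be integers. Assume that $f\in\mathcal N_1(\varpi)$, $K\in\mathcal K_\nu(\varpi)$, $h\in\mathcal H_1(d)$ and $\sup_{\mathcal A}\|\bar g_N\|_{2m}\to0$. Then
$$D\hat f(t)-Df(t)=\sigma_N(d)S_N+\omega(D)h^\nu+o(h^\nu)+O(\bar g_N),\tag{3}$$
where
$$M_\lambda S_N=0,\qquad M_\lambda S_N^2=f(t)L_d(D)+o(1),\qquad \|S_N\|_{2m}=O(1).\tag{4}$$

*Proof.* Write $M_{n-1}=M_\lambda(\,\cdot\mid\mathcal F_{n-1})$ and $g=g_{\lambda,n-1}$. Put
$$W=\sum_{|c|\le d}p_ch^{d-|c|}\partial^cK,\qquad w_n=W\Big(\frac{t-z_n}h\Big),\qquad \mu_n=M_{n-1}w_n,$$
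$$\eta_n=\frac{w_n-\mu_n}{\sqrt{Nh^s}},\qquad S_N=\sum_{n=1}^N\eta_n,\qquad V_N=\sum_{n=1}^NM_{n-1}\eta_n^2 .$$
Then $|W|\le C$, $W$ vanishes outside the support of $K$, $\int W^2=L_d(D)+O(h)$, and
$$D\hat f(t)=\sigma_N(d)S_N+\frac1N\sum_{n=1}^Nh^{-s-d}\mu_n .$$

Given $\mathcal F_{n-1}$, the vector $(t-z_n)/h$ has density $h^sf(t-hu-g)$. Integration by parts, then (2), then Taylor's formula give
$$\begin{aligned}h^{-s-d}\mu_n&=\int K(u)\,(Df)(t-hu-g)\,du\\&=\int K(u)\,(Df)(t-hu)\,du+O(\|g\|)\\&=Df(t)+\omega(D)h^\nu+o(h^\nu)+O(\|g\|).\end{aligned}\tag{5}$$
Averaging over $n$ proves (3).

Again by (2),
$$h^{-s}M_{n-1}w_n^2=\int W^2(u)f(t-hu-g)\,du=f(t)L_d(D)+O(h+\|g\|).$$
Also $|\mu_n|\le C$, and $|\mu_n|\le Ch^s(1+\|g\|)$ by (5). Therefore
$$h^{-s}\mu_n^2\le C|\mu_n|+C|\mu_n|\,\|g\|\le C(h+\|g\|).$$
Subtracting and averaging over $n$,
$$V_N=f(t)L_d(D)+O(h+\bar g_N).\tag{6}$$
The $\eta_n$ are martingale differences, so $M_\lambda S_N=0$ and $M_\lambda S_N^2=M_\lambda V_N$. This gives the first two relations in (4).

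Finally, $|\eta_n|\le1$ because $Nh^s\to\infty$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$M_{n-1}e^{\pm\eta_n}\le1+M_{n-1}\eta_n^2\le\exp(M_{n-1}\eta_n^2).$$
Successive conditioning yields $M_\lambda e^{\pm S_N-V_N}\le1$, hence $M_\lambda e^{|S_N|-V_N}\le2$. So every moment of $(|S_N|-V_N)^+$ is bounded, and by (6)
$$\|S_N\|_{2m}\le\|V_N\|_{2m}+C=O(1).\qquad∎$$

**Remark 1.** Take $d=\varpi=\alpha$ and $g(\mathcal A)\in G_0(m,\alpha)$. Then (3) and (4) also give, in the setting of Section 2, the assertions of Theorem 1 of KV. The bias and the $2m$-th moment correspond to $D=\partial^a$. The covariance follows by polarization from $D=\partial^a\pm\partial^b$ with $|a|=|b|$.

## 4. ESTIMATION OF $T$

As in KV, for an integer $m\ge3$ let $Q(m)$ be the set of pairs $(q,k)$, with $k$ a positive integer, such that
$$m\ge2k,\qquad q\ge\frac{2k}{m-k-1}.$$
Put
$$B=\partial^bf(t),\qquad D_*=\frac{\partial^a-T\partial^b}{B}.$$
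Here $T$ and $B$ are numbers, so $D_*$ has constant coefficients, and $D_*f(t)=0$. Put also
$$\tilde L=f(t)L_\varpi(D_*)=\frac{f(t)}{B^2}\int\big[\chi(\alpha\ge\beta)\,\partial^aK-T\chi(\alpha\le\beta)\,\partial^bK\big]^2du,$$
$$\tilde\omega=\omega(D_*)^2=\frac{[\omega(\partial^a)-T\omega(\partial^b)]^2}{B^2},\qquad v_N=v_N(\varpi).$$

**Theorem 2.** Assume that $f\in\mathcal N_1(\varpi)$, $K\in\mathcal K_\nu(\varpi)$, $h\in\mathcal H_1(\varpi)$ and $g(\mathcal A)\in G_0(m,\varpi)$ for some integer $m\ge3$. Let $(q,k)\in Q(m)$ and $C^{-1}v_N^2\le\delta_N\le Cv_N^2$. Then, as $N\to\infty$,
$$\sup_{\mathcal A}M_\lambda|\tilde T_N-T|^j=O(v_N^j),\qquad 1\le j\le2k,\tag{7}$$
$$\sup_{\mathcal A}\Big|M_\lambda(\tilde T_N-T)^2-\frac{\tilde L}{Nh^{s+2\varpi}}-\tilde\omega h^{2\nu}\Big|=o(v_N^2).\tag{8}$$

*Proof.* Put
$$U=D_*\hat f(t),\qquad \hat B=\partial^b\hat f(t),\qquad \Delta=|\partial^a\hat f(t)-\partial^af(t)|+|\hat B-B| .$$
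Then $|U|\le C\Delta$, and Theorem 1 with $d=\varpi$ gives $\|\Delta\|_{2m}=O(v_N)$. From $\rho\ge1/q$ and $1-(1+x)^{-\rho}\le\rho x$ for $x\ge0$ it follows that
$$|\tilde T_N|\le\delta_N^{-1/q},\qquad |\tilde T_N-T_N|\le\rho\,\delta_N|T_N|^{q+1}.\tag{9}$$
These bounds imply the pointwise inequality
$$|\tilde T_N-T-U|\le C\big(\delta_N+\Delta^2+\delta_N^{-1/q}\Delta^{m/k}\big).\tag{10}$$

Indeed, if $\Delta\le|B|/2$, then $|\hat B|\ge|B|/2$ and $|T_N|\le C$. Hence $|\tilde T_N-T_N|\le C\delta_N$, while
$$T_N-T-U=U\,\frac{B-\hat B}{\hat B}=O(\Delta^2).$$
If $\Delta>|B|/2$, the left side of (10) is at most $\delta_N^{-1/q}+|T|+C\Delta$. This is at most $C\delta_N^{-1/q}\Delta^{m/k}$, because $\delta_N\le1$ and $m/k\ge1$.

The definition of $Q(m)$ says that $4k\le2m$ and $m/k-2/q\ge1+1/k$. Taking norms in (10) therefore gives
$$\|\tilde T_N-T-U\|_{2k}\le C\big(\delta_N+\|\Delta\|_{4k}^2+\delta_N^{-1/q}\|\Delta\|_{2m}^{m/k}\big)=O\big(v_N^2+v_N^{m/k-2/q}\big)=o(v_N).$$
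By Theorem 1 for $D=D_*$ it follows that
$$\tilde T_N-T=\sigma_N(\varpi)S_N+\omega(D_*)h^\nu+R_N,\qquad \|R_N\|_{2k}=o(v_N).$$
Together with (4) this proves (7). The sum of the first two terms on the right has second moment
$$\sigma_N^2(\varpi)\big(\tilde L+o(1)\big)+\tilde\omega h^{2\nu}=O(v_N^2).$$
By the Cauchy–Schwarz inequality, adding $R_N$ changes it by $o(v_N^2)$. This proves (8). ∎

**Remark 2.** Theorem 3 of KV corresponds to (7) with $j=k$ and to (8). It assumes in addition that $f$ is bounded and that $g(\mathcal A)$ lies in the smaller class $G(m,\nu_\varpi,\varpi)$, where $\nu_\varpi=\max(\nu+1,(\varpi+\nu+1)/2)$. Its printed form has been corrected as follows.

(a) *The constants.* KV multiply $\tilde L$ by $f(t)$, although their $\tilde L$ already contains this factor. They also insert $\chi(\alpha\ge\beta)$ and $\chi(\alpha\le\beta)$ in the two terms of $\tilde\omega$. With a common bandwidth both biases contribute at order $h^\nu$, so these indicators must be removed.

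(b) *The regularization.* KV write $\delta_N=O(v_N^2)$. This has to mean the exact order, as it does in condition (iii) of their Theorem 2.

(c) *The filtration.* The independence of $\varepsilon_n$ and $\mathcal F_{n-1}$ is tacit in KV.

(d) *The kernel.* KV mention only the pure moments $\int u_i^jK$. The mixed moments of order below $\nu$ have to vanish too, and those of order $\nu$ enter $\omega$. For $s=1$ and for product kernels nothing changes, and $\omega(\partial^a)$ is their $\omega_{\mathbf a}^\alpha(t)$.

**Remark 3.** The indicators in $\tilde\omega$ are correct for a variant of (1). Let $d'=\min(\alpha,\beta)<\varpi$, and estimate the derivative of order $d'$ with its own bandwidth $h'$ such that
$$(h')^{2\nu}+\big(N(h')^{s+2d'}\big)^{-1}=o(v_N^2).$$
By Theorem 1 with $d=d'$, its error is $o(v_N)$ in $L_{2m}$. The proof of Theorem 2 then applies with $U=(\text{numerator}-T\cdot\text{denominator})/B$, and only the error of the higher derivative contributes to the main part. Thus (7) and (8) hold for this variant with the indicators inserted in $\tilde\omega$.

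## 5. EXAMPLES CONCERNING THE PRINTED STATEMENT

The four examples show in turn that (a)–(d) cannot be omitted. In all of them $f$ is standard normal, $m=3$, $k=1$, $q=2$ and $\rho=1$. In Examples 1–3,
$$s=1,\quad \nu=2,\quad t=\sqrt3,\quad T=\frac{f'(t)}{f(t)}=-\sqrt3,\quad K(u)=\tfrac{15}{16}(1-u^2)^2\chi(|u|\le1).$$

**Example 1.** Let $g\equiv0$ and $\delta_N=v_N^2$. Here $\int u^2K=1/7$, $f'''(t)=0$ and $f''(t)=2f(t)$. So $\tilde\omega=3/49$, whereas the printed bias constant is $0$. For $h=N^{-1/8}$ the bias dominates, and the printed expansion contradicts (8). For $h=N^{-1/4}$ the variance dominates, and the extra factor $f(t)\ne1$ contradicts (8).

**Example 2.** Let $g\equiv0$. With positive probability $z_2,\dots,z_N$ lie outside $[t-h,t+h]$. On this event, if $u=(t-z_1)/h\in(-1,1)$, then
$$T_N=-\frac{4u}{h(1-u^2)} .$$
Hence $M_\lambda|T_N|=\infty$. By monotone convergence, $M_\lambda|\tilde T_N|\to\infty$ as $\delta_N\downarrow0$ with $N$ fixed. So some sequence $0<\delta_N\le v_N^2$ gives $M_\lambda|\tilde T_N|\ge N$, and (7) fails.

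**Example 3.** Let every $\mathcal F_n$ be generated by the whole i.i.d. sequence $(\varepsilon_i)$, and put
$$h_N=N^{-1/4},\qquad g_{\lambda,n-1}=(t-\varepsilon_n)\,\chi(|t-\varepsilon_n|\le h_n).$$
Both sequences are adapted. Since $|g_{\lambda,n-1}|\le n^{-1/4}$, the averaged moments of the noise of order six or more are $O(1/N)=o(\sigma_N^6(1))$. So the noise condition of KV holds. But each $z_n$ with $n\le N$ either equals $t$ or lies outside $[t-h_N,t+h_N]$. As $K'(0)=0$, this gives $\tilde T_N=0\ne T$ for all $N$.

**Example 4.** Let $s=2$, $g\equiv0$, $T=\partial_1f(t)/f(t)$ with $t_2\neq0$, and
$$K(u)=K_0(u_1)K_0(u_2)+\psi(u_1)\psi(u_2).$$
Here $K_0$ and $\psi$ are smooth with compact support, $K_0$ is an even kernel of order exactly four, and $\psi$ is odd with $\int x\psi(x)\,dx=1$. This kernel meets the printed conditions of KV with $\nu=4$. For $h=N^{-1/12}$ and $\delta_N=h^8$ the printed rate is therefore $h^4$.

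However, $\int u_1u_2K=1$. Theorem 1 applies with $\nu=2$, and then $\omega(D_*)=\partial_1\partial_2D_*f(t)=t_2$. So $h^{-2}U\to t_2$ and $\hat B\to B$ in probability. By the identity $T_N-T=UB/\hat B$ and (9), $h^{-2}(\tilde T_N-T)\to t_2\ne0$ in probability. The rate $h^4$ fails.

## 6. CONCLUSION

The corrected Koshkin–Vasil'iev theorem follows from the expansion (3) and the inequality (10), using only elementary calculus, conditioning and the standard inequalities for $L_p$ norms. Under the assumptions of Theorem 2, a bandwidth of order $N^{-1/(s+2(\varpi+\nu))}$ gives the rate $N^{-\nu/(s+2(\varpi+\nu))}$.

The argument also gives somewhat more than was originally asserted. The rate holds in $L_{2k}$ instead of $L_k$, the density need not be bounded, and the two moment conditions on the noise are replaced by one weaker condition on its average size.
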